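# THE ADMISSIBLE WEIGHTS FOR GENERALIZED EMPIRICAL PROCESSES UNDER A SUMMABLE STRONG MIXING RATE

Claude

*Autonomous unpublished manuscript*

Let $\{X_{Ni}\}$ be an array of $[0,1]$-valued rv's with df's $F_{Ni}$, whose rows are strong mixing at a summable rate $\alpha$, and put $U_N(t)=\sum_i c_{Ni}(I_{[X_{Ni}\le t]}-F_{Ni}(t))$. Suppose that $\sum_i c_{Ni}^2F_{Ni}(t)\equiv t$, that $\max_i|c_{Ni}|\to0$, and that the covariances of $U_N$ converge. Among continuous weights $q$ that are positive on $(0,1)$, symmetric about $\frac12$ and nondecreasing on $[0,\frac12]$, we find exactly those for which $U_N/q$ converges weakly to a continuous Gaussian process for every such array. They are described by two integral tests. The first, of Čibisov–O'Reilly type, is by itself necessary and sufficient for the arrays with uniform marginals. The second arises when both the constants and the marginals vary; for $\alpha(k)\asymp k^{-a}$, $a>1$, it reads $\int q^{-2a/(a-1)}\,dt<\infty$ and implies the first. The proofs rest on a Fuk–Nagaev inequality for $\sup_t|U_N(t)|$ that has no logarithmic loss and allows arbitrary constants and marginals.

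*Key words and phrases.* Generalized empirical processes, strong mixing, weighted metrics, integral tests, Fuk–Nagaev inequality.

## 1. Introduction

For each $N$ let $X_{N1},\dots,X_{Nn_N}$ be random variables (rv's) in $[0,1]$ with distribution functions (df's) $F_{Ni}$, and let $c_{Ni}$ be real constants with $\sum_i c_{Ni}^2=1$. The generalized empirical process is

$$U_N(t)=\sum_i c_{Ni}\big(I_{[X_{Ni}\le t]}-F_{Ni}(t)\big),\qquad 0\le t\le1. \tag{1.1}$$

We call the array *balanced* if $\sum_i c_{Ni}^2F_{Ni}(t)=t$ for all $t$ and $N$. Arrays with uniform marginals are balanced. Any array of real rv's with continuous df's $G_{Ni}$ becomes balanced when its $N$th row is transformed by $\sum_i c_{Ni}^2G_{Ni}$. Let $d$ be the Skorohod metric on $D=D[0,1]$, and for a weight function $q$ let $d_q(x,y)=d(x/q,y/q)$. Our question is which weights permit $U_N$ to converge relative to $d_q$ when the rows are strong mixing at a given rate $\alpha$.

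For independent uniform rv's and equal constants the answer is the integral test of Čibisov [2] and O'Reilly [13]; see also [3]. Independent rv's with general constants and marginals were studied by Shorack [20] and by Marcus and Zinn [11]. Under strong mixing, Mehra and Rao ([12], Theorem 4.1) proved convergence for uniform marginals. They assumed that $\sum k^2\alpha^\delta(k)<\infty$ for some $0<\delta<1$, that $\max_i|c_{Ni}|$ decays like a suitable power of $N$, and that $q$ lies in a class whose members dominate a multiple of $[t(1-t)]^{(1-\delta)/2}$.

For stationary sequences and equal constants, Shao and Yu [19] obtained the weight $[t(1-t)]^{(1-1/\theta)/2}$ under $\alpha(k)=O(k^{-\theta-\varepsilon})$, $\theta\ge1+\sqrt2$. In the same setting Rio ([17], Chapter 7) treated $q\equiv1$ under $\alpha(k)=O(k^{-a})$, $a>1$. Under $\sum\alpha(k)<\infty$ he also bounded $E\sup_tU_N^2(t)$ by a multiple of $\log^2N$. Recently Dedecker, Kroll, Merlevède and Wendler ([4], Theorem 3) treated stationary multivariate sequences with geometric rates and $1/q\in L_p$ for some $p>2$. Sufficient conditions for nonstationary mixing arrays are given in [9], [15] and [18].

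The object of this paper is to replace the hypotheses of Theorem 4.1 of [12] by necessary and sufficient ones, and to remove the assumption of a common marginal. Let $\alpha$ be summable, with the convention $\alpha(0)=1$, and define

$$v(t)=\sum_{k\ge0}\big(\alpha(k)\wedge t\big),\qquad r(y)=\max\{k\ge1:\ k\,\alpha(k-1)\ge y\wedge1\}. \tag{1.2}$$

Let $[Q]$ be the class of continuous $q$ on $[0,1]$ that are positive on $(0,1)$, nondecreasing on $[0,\frac12]$ and symmetric about $\frac12$. The two tests are

$$\text{Condition I:}\quad \int_0^{1/2}\exp\Big(-\frac{\varepsilon q^2(t)}{v(t)}\Big)\frac{dv(t)}{v(t)}<\infty\quad\text{for all }\varepsilon>0;$$

$$\text{Condition II:}\quad \int_0^{1/2}\frac{r(\varepsilon q^2(t))}{q^2(t)}\,dt<\infty\quad\text{for all }\varepsilon>0 .$$

Consider the arrays of rate $\alpha$ for which $\max_i|c_{Ni}|\to0$ and the covariances of $U_N$ converge, and let $q\in[Q]$. We prove that $U_N/q$ converges to a continuous Gaussian process for all balanced arrays of this kind if and only if Conditions I and II hold (Theorem 4.1). For the arrays with uniform marginals the criterion is Condition I alone (Theorem 4.2). Necessity refers to the whole class of arrays, and an individual array may admit more weights. Neither the summability of $\alpha$ nor the condition on the constants can be relaxed. We have not met Condition II in the literature. It is implied by the quantile condition $\int_0^{1/2}q^{-2}dv<\infty$ of Doukhan, Massart and Rio [6], and for polynomial rates it is strictly weaker.

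The main tool is Theorem 2.1, a Fuk–Nagaev inequality for the supremum of $U_N$; inequalities of this type for real sums are in [17], Chapter 6. It removes the logarithm from Rio's maximal inequality and needs no stationarity. Its proof uses the chaining with adaptive truncation of Ossiander [14], which was carried over to absolutely regular sequences in [7] by coupling. That coupling is not available under strong mixing. In its place we use a martingale approximation whose error is controlled, at all the links of one level together, by the Hilbert space covariance inequality of Dehling and Philipp [5].

Section 2 contains the notation and the inequalities. Convergence relative to $d$ is proved in Section 3, and the main theorems in Section 4.

## 2. Mixing inequalities

For $\sigma$-algebras $\mathscr A,\mathscr B$ let $\alpha(\mathscr A,\mathscr B)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathscr A$, $B\in\mathscr B$. Throughout, $1=\alpha(0)\ge\alpha(1)\ge\cdots\ge0$ is a fixed sequence with

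$$\textstyle\sum_k\alpha(k)<\infty. \tag{2.1}$$

A sequence $\{X_i\}$ has *rate $\alpha$* if $\alpha(\sigma(X_i:i\le j),\sigma(X_i:i\ge j+k))\le\alpha(k)$ for all $j,k\ge1$. An array has rate $\alpha$ if each of its rows does.

For real $z\ge0$ put $\alpha(z)=\alpha(\lfloor z\rfloor)$, and for $0<u<1$ put $m(u)=\#\{k\ge0:\alpha(k)>u\}$. Then $m(u)>z$ if and only if $\alpha(z)>u$, and $v(t)=\int_0^tm(u)\,du$. Thus $v$ is continuous, concave and strictly increasing on $[0,1]$, with $v(0)=0$. Since $k\alpha(k)\to0$, the function $r$ is finite and nonincreasing on $(0,\infty)$. The letter $K$ denotes an absolute constant that may change from place to place, $|\cdot|_p$ is the $\ell_p$ norm of a vector, and $\|\cdot\|$ is the supremum norm of a function of $t$.

We use three known inequalities. If $\xi$ is $\mathscr A$-measurable, $\eta$ is $\mathscr B$-measurable and $|\xi|,|\eta|\le1$, then (Ibragimov [10])

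$$|\operatorname{Cov}(\xi,\eta)|\le4\alpha(\mathscr A,\mathscr B). \tag{2.2}$$

If instead $\xi,\eta$ take values in the unit ball of a Euclidean space of any dimension, then $|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le K\alpha(\mathscr A,\mathscr B)$. This is due to Dehling and Philipp [5], and follows from (2.2) and Grothendieck's inequality. Taking for $\xi$ the direction of $E(\eta\mid\mathscr A)-E\eta$, we get for bounded $\mathscr B$-measurable $\eta$

$$E\,|E(\eta\mid\mathscr A)-E\eta|_2\le K\alpha(\mathscr A,\mathscr B)\operatorname{ess\,sup}|\eta|_2 . \tag{2.3}$$

Finally, if $M$ is a sum of martingale differences bounded by $a$, and $\langle M\rangle$ is the sum of their conditional variances, then (Freedman [8])

$$P[\,|M|\ge y,\ \langle M\rangle\le s\,]\le2\exp\{-y^2/(2s+2ay)\}. \tag{2.4}$$

In the rest of this section $X_1,\dots,X_n$ are real rv's of rate $\alpha$ with arbitrary distributions, and $c_1,\dots,c_n$ are arbitrary reals. For an interval $J$ put $p_i=P[X_i\in J]$ and

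$$Z_i(t)=I_{[X_i\in J,\,X_i\le t]}-P[X_i\in J,\,X_i\le t],\qquad S(t)=\sum_ic_iZ_i(t).$$

Let $\gamma_{ij}(J)$ be the supremum of $|\operatorname{Cov}(f(X_i),f(X_j))|$ over Borel functions $f$ with $|f|\le I_J$, and set

$$V(J)=\sum_{i,j}|c_ic_j|\gamma_{ij}(J),\qquad \Lambda(J,\lambda)=\sum_i\frac{|c_i|}{\lambda}\int_0^{p_i}\Big(1\wedge\frac{|c_i|m(u)}{\lambda}\Big)^2du .$$

Clearly

$$\Lambda(J,\theta\lambda)\le\theta^{-3}\Lambda(J,\lambda)\qquad\text{for }0<\theta\le1. \tag{2.5}$$

Since $S$ is right continuous, a bound for $\|S\|$ need only be proved for the maximum over a finite set of points $t$, with constants independent of the set.

**LEMMA 2.1.** (i) $V(J)\le8\sum_ic_i^2v(p_i)$.

(ii) *If the intervals $J_l$ are disjoint, then* $\sum_lV(J_l)\le8v(1)\sum_ic_i^2$.

**PROOF.** By symmetry $V(J)\le\sum_ic_i^2\sum_j\gamma_{ij}(J)$. Part (i) follows because $\gamma_{ij}(J)\le4(\alpha(|i-j|)\wedge p_i)$.

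For (ii) we use random signs, as Rio does in [17]. Let $|f_l|\le I_{J_l}$, let $\theta_l$ be the sign of $\operatorname{Cov}(f_l(X_i),f_l(X_j))$, and let the $\epsilon_l$ be independent symmetric signs. By (2.2),

$$\sum_l|\operatorname{Cov}(f_l(X_i),f_l(X_j))|=E_\epsilon\operatorname{Cov}\Big(\sum_l\epsilon_l\theta_lf_l(X_i),\sum_l\epsilon_lf_l(X_j)\Big)\le4\alpha(|i-j|).$$

Hence $\sum_l\gamma_{ij}(J_l)\le4\alpha(|i-j|)$, which gives (ii). □

**LEMMA 2.2.** *If $c_i\ge0$ and $\sum_ic_i\le2$, then $E\|S\|^6\le K\Lambda(J,1)$.*

**PROOF.** Write $\Lambda=\Lambda(J,1)$ and $\mu_h(u)=1\wedge c_hm(u)$. We first fix $t$ and use the classical expansion of the fourth moment (cf. [12], Lemma 2.6, and [17], Chapter 2).

We have $|Z_i|\le1$ and $E|Z_i|\le2p_i$. Let $i\le j\le k\le l$, and let $g$ be the largest of the three gaps between these indices. Splitting the product at this gap gives

$$|EZ_iZ_jZ_kZ_l|\le|EZ_iZ_j|\,|EZ_kZ_l|+4(\alpha(g)\wedge p_h),$$

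where $h$ is any one of the four indices. Take for $h$ one with the largest constant, and write $\alpha(g)\wedge p_h=\int_0^{p_h}I_{[g<m(u)]}\,du$. If $g<m(u)$, the other three indices lie in $\{a:c_a\le c_h,\ |a-h|<3m(u)\}$. The constants in this set add up to at most $2\wedge6c_hm(u)\le6\mu_h(u)$. The same argument applies to pairs of indices, so

$$ES^4(t)\le K\Big(\sum_hc_h\int_0^{p_h}\mu_h\,du\Big)^2+K\sum_hc_h\int_0^{p_h}\mu_h^3\,du\le K\Lambda .$$

The last step uses the Schwarz inequality and $\sum_h c_hp_h\le2$.

Next, $H(t)=\sum_ic_iP[X_i\in J,X_i\le t]$ takes values in $[0,2]$, and both $H$ and $S+H$ are nondecreasing. Given $0<y\le2$, split a finite set of points $t$ into at most $4/y+1$ intervals on each of which $H$ varies by at most $y/2$. On such an interval, with endpoints $t'\le t''$, we have $S(t')-y/2\le S(t)\le S(t'')+y/2$. Therefore $P[\|S\|>y]\le Ky^{-5}\Lambda$. Since $\|S\|\le2$, integration against $6y^5dy$ completes the proof. □

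For a finite sequence of random elements $\{W_b\}$ define

$$\Gamma\{W_b\}=\sum_b\alpha\big(\sigma(W_a:a<b),\sigma(W_b)\big).$$

The point of the next lemma is that the mixing term does not involve the dimension.

**LEMMA 2.3.** *Let $\xi_b$ be finitely many random vectors in $\mathbb R^p$ with $|\xi_b|_1\le1$ and $|\xi_b|_\infty\le u$. Suppose that $\sum_bE\xi_{bl}^2\le s$ for each coordinate $l$. Then for $y>0$*

$$P\Big[\Big|\sum_b(\xi_b-E\xi_b)\Big|_\infty>2y\Big]\le2p\exp\Big(-\frac{y^2}{2s+6uy}\Big)+\frac{Ku^{1/2}}{y}\,\Gamma\{\xi_b\}.$$

**PROOF.** Let $E_b$ denote conditional expectation given $\{\xi_a:a<b\}$, and let $\xi_b^2$ be the vector of squared coordinates. We have $|\xi_b|_2\le u^{1/2}$ and $|\xi_b^2|_2\le u^{3/2}$. By (2.3) and Markov's inequality, outside an event of probability at most $Ku^{1/2}\Gamma\{\xi_b\}/y$,

$$\Big|\sum_b(E_b\xi_b-E\xi_b)\Big|_2\le y\qquad\text{and}\qquad\Big|\sum_b(E_b\xi_b^2-E\xi_b^2)\Big|_2\le uy .$$

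Each coordinate of $\sum_b(\xi_b-E_b\xi_b)$ is a sum of martingale differences bounded by $2u$. When the second inequality holds, their conditional variances add up to at most $s+uy$. Now apply (2.4) to each coordinate. □

**LEMMA 2.4.** *Let $W_b$ be finitely many random functions on a finite ordered set $T$. Suppose that each has mean zero, vanishes at $\min T$, and has total variation at most $1$. Suppose also that*

$$\sum_b\sum_lE\big(W_b(t_l)-W_b(t_{l-1})\big)^2\le V \tag{2.6}$$

*for every increasing sequence $\{t_l\}$ in $T$. Then, with $M=\sum_bE\|W_b\|^6$ and $\Gamma=\Gamma\{W_b\}$,*

$$P\Big[\Big\|\sum_bW_b\Big\|>K\Big]\le K\big(e^{-1/V}+M+\Gamma\big).$$

**PROOF.** Define $x$ by $e^{-x}=e^{-1/V}+M$. We may assume $1\le x<\infty$. Then $V\le1/x$ and $M\le e^{-x}\le1/x$. Put $\tau=x^{-2}$ and $A_b=[\|W_b\|>\tau]$.

*The large terms.* We have $\sum_bP(A_b)\le Mx^{12}$. Hence the probability that two or more of the $A_b$ occur is at most

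$$\sum_bP\Big(A_b\cap\bigcup_{a<b}A_a\Big)\le(Mx^{12})^2+\Gamma\le Ke^{-x}+\Gamma .$$

Also $\|W_b\|\le1$ and $\sum_bE\|W_b\|I_{A_b}\le Mx^{10}\le K$. So the centered sum of the $W_bI_{A_b}$ has norm at most $K$, outside an event of probability at most $Ke^{-x}+\Gamma$.

*The partitions.* Let $\omega(t)$ be the maximum of the left side of (2.6) over sequences with all $t_l\le t$. For $s<t$ we have $\sum_bE(W_b(t)-W_b(s))^2\le\omega(t)-\omega(s)$. Let $\operatorname{var}_b(t)$ be the variation of $W_b$ up to $t$, and put

$$G(t)=\omega(t)+\sum_bE\big[\|W_b\|^6\operatorname{var}_b(t)\big].$$

Both summands are nondecreasing, and $0\le G\le2/x$. Call the sets of constancy of $\lfloor2^kxG(t)/3\rfloor$ the cells of level $k$. They are intervals of $T$, there are at most $2^k$ of them, and $G$ varies by at most $3\cdot2^{-k}/x$ on each. Every cell is the union of at most two cells of the next level, and $T$ is the only cell of level $0$. Let $\pi_kt$ be the least point of the cell of level $k$ that contains $t$.

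*The small terms.* Put $w_k=\tau\wedge2^{-k/12}$, so that $w_0=\tau$. Then

$$W_b(t)I_{A_b^c}=\sum_{k\ge1}\big(W_b(\pi_kt)-W_b(\pi_{k-1}t)\big)I_{[\|W_b\|\le w_k]}+\sum_{k\ge0}\big(W_b(t)-W_b(\pi_kt)\big)I_{[w_{k+1}<\|W_b\|\le w_k]} .$$

The $k$th terms are bounded by $2w_k$, so expectations may be taken termwise.

Define two vectors indexed by the cells of level $k$. The coordinate of $\xi_b^k$ is the value, on the cell, of the $k$th term of the first series. The coordinate of $\zeta_b^k$ is the maximum, over the cell, of the modulus of the $k$th term of the second series. In either vector the nonzero coordinates are, up to sign, increments of $W_b$ over disjoint intervals. Hence both vectors have $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $2w_k$.

Put $s_k=6\cdot2^{-k/2}/x$. The points $\pi_kt$ and $\pi_{k-1}t$ lie in one cell of level $k-1$, so $\sum_bE(\xi_{bl}^k)^2\le s_k$. If $\zeta_b^k\ne0$, then $w_{k+1}<\tau$, and therefore $\|W_b\|^6>w_{k+1}^6=2^{-(k+1)/2}$. It follows that

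$$\sum_bE(\zeta_{bl}^k)^2\le\sum_bE\zeta_{bl}^k\le2^{(k+1)/2}\cdot3\cdot2^{-k}/x\le s_k .$$

Consequently the centered sum of the $W_bI_{A_b^c}$ has norm at most

$$\sum_{k\ge1}\Big|\sum_b(\xi_b^k-E\xi_b^k)\Big|_\infty+\sum_{k\ge0}\Big|\sum_b(\zeta_b^k-E\zeta_b^k)\Big|_\infty+2\sum_{k\ge0}s_k . \tag{2.7}$$

Apply Lemma 2.3 to the terms of the first two series, with $u=2w_k$, $s=s_k$ and $y=y_k=L2^{-k/48}$. Here $L$ is an absolute constant so large that $L2^{k/48}\ge24(k+1)$ for all $k\ge0$. Since $w_k\le(\tau2^{-k/12})^{1/2}=2^{-k/24}/x$, we have $2s_k+12w_ky_k\le24L2^{-k/16}/x$. Thus

$$\frac{y_k^2}{2s_k+12w_ky_k}\ge\frac{L2^{k/48}x}{24}\ge x+k,\qquad\frac{w_k^{1/2}}{y_k}\le2^{-k/48}.$$

The $k$th term of either series therefore exceeds $2y_k$ with probability at most $2^{k+1}e^{-x-k}+K2^{-k/48}\Gamma$. Summing over $k$, we see that (2.7) is at most $K$ outside an event of probability at most $K(e^{-x}+\Gamma)$. □

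**THEOREM 2.1.** *Let $X_1,\dots,X_n$ be real rv's of rate $\alpha$, let $c_1,\dots,c_n$ be real, and let $J$ be an interval. Then for every $\lambda>0$*

$$P[\|S\|>\lambda]\le K\exp\Big(-\frac{\lambda^2}{KV(J)}\Big)+K\Lambda(J,\lambda). \tag{2.8}$$

*Moreover*

$$E\|S\|^2\le K\sum_ic_i^2v(p_i)\le K\sum_{k\ge0}\alpha(k)\sum_ic_i^2 . \tag{2.9}$$

**PROOF.** Replacing some constants by zero does not increase $V$ or $\Lambda$, so we may treat the two signs separately and assume $c_i\ge0$. By scaling and (2.5), it suffices for (2.8) to prove

$$P[\|S\|>K]\le K(e^{-1/V}+\Lambda),\qquad V=V(J),\quad\Lambda=\Lambda(J,1). \tag{2.10}$$

For $c_i>0$ put $k_i=\lfloor1/(2c_i)\rfloor$; indices with $c_i=0$ are omitted from the sums below. If $u<\alpha(k_i)$, then $c_im(u)>\frac12$. Hence

$$\sum_ic_i\big(p_i\wedge\alpha(k_i)\big)\le4\Lambda .$$

Since $E\|Z_i\|\le2p_i$, the indices with $p_i\le\alpha(k_i)$ contribute to $S$ a process of expected norm at most $8\Lambda$. By Markov's inequality we may replace their constants by zero. The remaining indices have $\alpha(k_i)<p_i\le1$. They therefore satisfy $k_i\ge1$, $c_i\le\frac12$ and $\sum_ic_i\alpha(k_i)\le4\Lambda$.

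Cut $\{1,\dots,n\}$ into consecutive blocks $B_1,B_2,\dots$, closing a block as soon as the sum of its constants reaches $1$. Every block has sum at most $\frac32$, and only the last may remain unclosed. In a closed block $B_b$ of length $\ell_b$, the constants $c_i\ge1/(2\ell_b)$ add up to at least $\frac12$, and for these $k_i\le\ell_b$. Hence $\alpha(\ell_b)\le2\sum_{i\in B_b}c_i\alpha(k_i)$, and

$$\sum_{B_b\text{ closed}}\alpha(\ell_b)\le8\Lambda . \tag{2.11}$$

Let $T$ be a finite set of reals together with $-\infty$, and put $W_b=\frac13\sum_{i\in B_b}c_iZ_i$ on $T$. These functions are centered, vanish at $-\infty$, and have variation at most $1$. By Lemma 2.2, $\sum_bE\|W_b\|^6\le K\Lambda$.

To verify (2.6), let $f=\sum_l\epsilon_lI_{J\cap(t_{l-1},t_l]}$ with independent symmetric signs $\epsilon_l$. The left side of (2.6) equals $\frac19E_\epsilon\sum_b\operatorname{Var}(\sum_{i\in B_b}c_if(X_i))$, which is at most $V$. By (2.11), the odd-numbered $W_b$ have $\Gamma\le8\Lambda$, and so do the even-numbered ones. Two applications of Lemma 2.4 now give (2.10).

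Finally, $\int_0^\infty(1\wedge a/\lambda)^2d\lambda=2a$, so $\int_0^\infty\lambda\Lambda(J,\lambda)\,d\lambda=2\sum_ic_i^2v(p_i)$. Integrating (2.8) and using Lemma 2.1(i) gives (2.9). □

## 3. Weak convergence relative to $d$

We return to the process (1.1), and drop the subscript $N$ when convenient. For a balanced array of rate $\alpha$ and an interval $J\subset[0,1]$ of length $|J|$, Lemma 2.1(i) and the concavity of $v$ give

$$V(J)\le8\sum_ic_i^2v(p_i)\le8v(|J|). \tag{3.1}$$

We shall assume that

$$c_N^*=\max_i|c_{Ni}|\to0, \tag{3.2}$$

$$\sigma(s,t)=\lim_NE[U_N(s)U_N(t)]\quad\text{exists for all }s,t. \tag{3.3}$$

By (3.1), $E(U_N(t)-U_N(s))^2\le8v(|t-s|)$. The covariances are thus bounded and equicontinuous, and (3.3) always holds along a subsequence. The limit is allowed to be degenerate. We write $C$ for $C[0,1]$ and $\Rightarrow_d$ for weak convergence relative to $d$.

**THEOREM 3.1.** *Let a balanced array have the summable rate $\alpha$ and satisfy* (3.2) *and* (3.3). *Then $U_N\Rightarrow_dU_0$, where $U_0$ is a centered Gaussian process with covariance $\sigma$, and $P[U_0\in C]=1$.*

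**PROOF.** The convergence of finite dimensional distributions also follows from Rio [16]; we give a short proof by Bernstein's blocks. Up to a factor, a linear combination of values of $U_N$ has the form $\sum_ic_iY_i$, where $Y_i$ is a centered function of $X_i$ and $|Y_i|\le1$. Its variance converges by (3.3).

Since $k\alpha(k)\to0$, we can let $h=h_N\to0$ so slowly that

$$h/c_N^*\to\infty\qquad\text{and}\qquad\delta_N=h^{-2}\sup_{k\ge h/c_N^*}k\alpha(k)\to0 .$$

Cut the row into blocks, closing each as soon as its sum of $|c_i|$ reaches $h$. A closed block $B$ of length $\ell_B$ satisfies $\ell_B\ge h/c_N^*$ and $h^2\le\ell_B\sum_{i\in B}c_i^2$. Hence the sum of $\alpha(\ell_B)$ over closed blocks is at most $\delta_N$.

Put $L=\lceil h^{-1/2}\rceil$. One residue class of block numbers modulo $L$ carries $\sum c_i^2\le1/L$. Delete these blocks; by (2.2) their contribution has variance at most $8v(1)/L\to0$. The remaining blocks form groups, separated by deleted blocks, whose sums are bounded by $2hL\to0$. By (2.2), the characteristic function of the total differs from the product of those of the groups by at most $16\delta_N$. The covariances between distinct groups add up to at most $8\sum_{k\ge h/c_N^*}\alpha(k)\to0$. Lindeberg's theorem now gives the required normal limit.

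For tightness, fix $\lambda>0$ and an integer $n$, and let $J_l=((l-1)/n,l/n]$. By dominated convergence,

$$\Lambda(J_l,\lambda)\le\lambda^{-2}\int_0^1m(u)\Big(1\wedge\frac{c_N^*m(u)}{\lambda}\Big)du\to0 .$$

From (2.8), the bound $e^{-z}\le z^{-2}$, (3.1) and Lemma 2.1(ii) we obtain

$$\limsup_N\sum_{l=1}^nP\Big[\sup_{t\in J_l}\big|U_N(t)-U_N(\tfrac{l-1}n)\big|>\lambda\Big]\le\frac K{\lambda^4}\limsup_N\sum_lV(J_l)^2\le\frac{K\,v(1)\,v(1/n)}{\lambda^4}.$$

The right side tends to $0$ as $n\to\infty$. Theorems 15.5 and 15.1 of [1] complete the proof. □

## 4. Main results: weak convergence relative to $d_q$

Let $q\in[Q]$, and define $U_N/q$ and $U_0/q$ to be zero at $0$ and $1$. The property to be characterized is

$$U_N\Rightarrow_{d_q}U_0\qquad\text{and}\qquad P[(U_0/q)\in C]=1. \tag{4.1}$$

In the first two lemmas we suppose $q(0)=0$. Put $y_j=2^{-j}$, where $j\ge1$ is always so large that $y_j<q(\frac12)$, and let $t_j=\max\{t\le\frac12:q(t)\le y_j\}$. Then $q(t_j)=y_j$, $t_j\downarrow0$, and

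$$y_j/2<q(t)\le y_j\qquad\text{on }D_j=(t_{j+1},t_j]. \tag{4.2}$$

**LEMMA 4.1.** *Under Condition* I, *$y_j^2/v(t_j)\to\infty$, and $\sum_j\exp(-\varepsilon y_j^2/v(t_j))<\infty$ for every $\varepsilon>0$.*

**PROOF.** Write $z=q^2/v$, and define $t'$ by $v(t')=v(t)/2$. The measure $dv/v$ gives $[t',t]$ the mass $\log2$, and $z\le2z(t)$ on this interval. Hence $e^{-2z(t)}\log2\le\int_0^te^{-z}\,dv/v$, and so $z(t)\to\infty$ as $t\downarrow0$. In particular $z$ is bounded away from zero on $(0,\frac12]$.

If $t\in[t_j',t_j]$, then $y_j\ge q(t)$ and $v(t_j)\le2v(t)$. Therefore

$$\log2\sum_je^{-\varepsilon y_j^2/v(t_j)}\le\int_0^{1/2}\sum_{j:\,y_j\ge q(t)}e^{-\varepsilon y_j^2/(2v(t))}\frac{dv(t)}{v(t)}\le\int_0^{1/2}\sum_{l\ge0}e^{-\varepsilon4^lz(t)/2}\frac{dv(t)}{v(t)} .$$

The last sum is at most a constant multiple of $e^{-\varepsilon z(t)/2}$, so the integral is finite. □

**LEMMA 4.2.** *For any row of a balanced array put $\Lambda_j=\Lambda((0,t_j],y_j)$, and let $\kappa>0$.*

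(i) *In all cases,* $\displaystyle\sum_{j\ge j_0}\Lambda_j\le8\kappa+6\int_0^{t_{j_0}}r(\kappa q^2)\,q^{-2}\,dt$.

(ii) *Suppose that the marginals are uniform, or that the $|c_i|$ are all equal. If $v(t_j)\le\kappa y_j^2$ for all $j\ge j_0$, then $\sum_{j\ge j_0}\Lambda_j\le16\kappa$.*

**PROOF.** We use the inequality $(1\wedge z)^2\le\sum_{s\ge0}4^{-s}I_{[z>2^{-s-1}]}$. With $b_{is}=2^{-s-1}/|c_i|$ for $c_i\neq0$, it gives

$$\sum_{j\ge j_0}\Lambda_j\le2\sum_ic_i^2\sum_{s\ge0}2^{-s}R_i(b_{is}),\qquad R_i(b)=\sum_{j\ge j_0}\frac b{y_j}\big(F_i(t_j)\wedge\alpha(by_j)\big). \tag{4.3}$$

Fix $b>0$. The numbers $a_j=(b/y_j)\alpha(by_j)$ satisfy $a_{j+1}\ge2a_j$ and tend to infinity. Let $j_1$ be the first $j\ge j_0$ with $a_j>\kappa$. The terms of $R_i(b)$ with $j<j_1$ add up to at most $2\kappa$.

(i) For $j\ge j_1$, the integer $k=\lfloor by_j\rfloor+1$ satisfies $k\alpha(k-1)\ge a_jy_j^2>\kappa y_j^2$. Hence $by_j\le r(\kappa y_j^2)$, and

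$$R_i(b)\le2\kappa+\sum_{j\ge j_0}F_i(t_j)\,r(\kappa y_j^2)\,y_j^{-2}.$$

This bound does not depend on $b$. Insert it in (4.3) and use $\sum_ic_i^2F_i(t_j)=t_j$. Since $t\le t_j$ implies $y_j\ge q(t)$, we have

$$\sum_{j\ge j_0}\frac{t_j\,r(\kappa y_j^2)}{y_j^2}\le\int_0^{t_{j_0}}r(\kappa q^2(t))\sum_{j:\,y_j\ge q(t)}y_j^{-2}\,dt\le\frac43\int_0^{t_{j_0}}\frac{r(\kappa q^2)}{q^2}\,dt .$$

This proves (i).

(ii) We may replace $F_i(t_j)$ by $t_j$ in (4.3). For equal $|c_i|$ this follows from Jensen's inequality, because $b_{is}$ then does not depend on $i$.

Put $\theta=\kappa y_{j_1}/b$. Since $a_{j_1}>\kappa$, we have $\theta<\alpha(by_{j_1})$, and (1.2) gives

$$v(\theta)\ge(\lfloor by_{j_1}\rfloor+1)\theta\ge\kappa y_{j_1}^2 .$$

By concavity, $v(4^{-l}\theta)\ge\kappa y_{j_1+l}^2\ge v(t_{j_1+l})$ for $l\ge0$. Hence $t_{j_1+l}\le4^{-l}\theta$, and the term of $R_i(b)$ with $j=j_1+l$ is at most $2^{-l}\kappa$. Thus $R_i(b)\le4\kappa$, and (ii) follows. □

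**LEMMA 4.3.** *If $\mathscr A$ and $\mathscr B$ are independent conditionally on the complement of an event of probability $p<1$, then $\alpha(\mathscr A,\mathscr B)\le2p$.*

**PROOF.** Decompose $\operatorname{Cov}(I_A,I_B)$ by conditioning on the indicator of the event. The mean of the conditional covariance is at most $p/4$ in modulus. The covariance of the conditional means is at most $p(1-p)$ in modulus. □

We now state the main results. The first concerns arbitrary marginals, and the second the setting of [12].

**THEOREM 4.1.** *Let $\sum\alpha(k)<\infty$ and $q\in[Q]$. Then* (4.1) *holds for every balanced array of rate $\alpha$ satisfying* (3.2) *and* (3.3) *if and only if Conditions* I *and* II *both hold.*

**THEOREM 4.2.** *Let $\sum\alpha(k)<\infty$ and $q\in[Q]$. Then* (4.1) *holds for every array of rate $\alpha$ with uniform marginals satisfying* (3.2) *and* (3.3) *if and only if Condition* I *holds. The same is true for the class of balanced arrays of rate $\alpha$ satisfying* (3.2) *and* (3.3) *in which $|c_{Ni}|$ does not depend on $i$.*

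**REMARKS 4.1.** (i) The condition $\int_0^{1/2}q^{-2}dv<\infty$ implies both tests. Condition I follows from $e^{-z}\le1/z$. For Condition II, note that $v(t)/q^2(t)\le\int_0^tq^{-2}dv\to0$. So for small $t$ the integer $k=r(\varepsilon q^2(t))$ satisfies
$$k\alpha(k-1)>v(t)\ge k\,(t\wedge\alpha(k-1)).$$
This forces $\alpha(k-1)>t$, that is, $r(\varepsilon q^2(t))\le m(t)$.

(ii) The weights in Theorem 4.1 of [12] belong to $[Q]$ and dominate a multiple of $t^{(1-\delta)/2}$ on $[0,\frac12]$. Since $\int_0^1t^{\delta-1}dv=\delta^{-1}\sum\alpha^\delta(k)$, that theorem follows from (i). It remains true with $\sum\alpha^\delta(k)<\infty$ in place of $\sum k^2\alpha^\delta(k)<\infty$, with no rate in (3.2), and for all balanced marginals.

(iii) Neither test implies the other. Corollary 4.1 below exhibits weights that satisfy I but not II. For the converse, take $\alpha(k)\sim1/(k\log^2k)$ and $q^2=v$ on $[0,\frac12]$, so that I fails. Here $v(t)\asymp1/\log(1/t)$ and $\log r(y)=O(y^{-1/2})$, so II holds.

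**PROOFS.** *Sufficiency.* We first show that, for each $0<\eta\le1$,

$$\lim_{\theta\downarrow0}\ \sup_NP\Big[\sup_{0<t\le\theta}|U_N(t)|/q(t)>2\eta\Big]=0 . \tag{4.4}$$

If $q(0)>0$, this follows from (2.9) and (3.1). Let $q(0)=0$. By (4.2), (2.8), (2.5) and (3.1), the probability in (4.4) with $\theta=t_{j_0}$ is at most

$$\sum_{j\ge j_0}P\Big[\sup_{t\le t_j}|U_N(t)|>\eta y_j\Big]\le K\sum_{j\ge j_0}\exp\Big(-\frac{\eta^2y_j^2}{Kv(t_j)}\Big)+K\eta^{-3}\sum_{j\ge j_0}\Lambda_j .$$

The first sum on the right tends to $0$ as $j_0\to\infty$, by Lemma 4.1. Given $\kappa>0$, the second sum is at most $16\kappa$ for all $N$ once $j_0$ is large. For Theorem 4.1 this follows from Lemma 4.2(i) and Condition II. For Theorem 4.2 it follows from Lemmas 4.2(ii) and 4.1. This proves (4.4). Applying it to the array $\{1-X_{Ni}\}$ gives the corresponding statement at $t=1$.

By Theorem 3.1 these estimates pass to $U_0$, first for maxima over finite sets and then, by continuity, for suprema. Hence $U_N/q\in D$ and $U_0/q\in C$ almost surely.

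Let $\chi_\theta:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[\theta,1-\theta]$, and zero near $0$ and $1$. Theorem 3.1 gives $\chi_\theta U_N/q\Rightarrow_d\chi_\theta U_0/q$. By (4.4) and its counterpart at $1$, $\|(1-\chi_\theta)U_N/q\|\to0$ in probability as $\theta\downarrow0$, uniformly in $N\ge0$. Theorem 4.2 of [1] now yields (4.1).

*Necessity of Condition* I. We construct one stationary sequence with uniform marginals and use equal constants, so the example serves for both theorems. It is a Poisson moving minimum in which, as in the examples of [6], small values persist for a long time.

Put $\ell(u)=m(2u)$ for $0<u<\frac12$ and $\ell(u)=1$ for $u\ge\frac12$. Take a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $ds\,du/\ell(u)$. Say that the point $(s,u)$ *covers* the integers in $[s,s+\ell(u))$. Let $Y_i$ be the least $u$ among the points that cover $i$. Then $P[Y_i>x]=e^{-x}$, so $X_i=1-e^{-Y_i}$ is a stationary sequence of uniform rv's.

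The mean number of points with $u\le x$ that cover both $i$ and $i+k$ is

$$h_k(x)=\int_0^x\big(1-|k|/\ell(u)\big)_+\,du .$$

For $k\ge1$, $h_k(\infty)$ is at most the measure of $\{\ell>k\}$, which is $\alpha(k)/2$. Given that no point covers both $i$ and $i+k$, the families $\{X_j:j\le i\}$ and $\{X_j:j\ge i+k\}$ depend on disjoint parts of the Poisson process. By Lemma 4.3 the sequence has rate $\alpha$.

We have $P[Y_0>x,\ Y_k>y]=\exp\{-x-y+h_k(x\wedge y)\}$. Also $h_k(x)\le x$ and $\sum_{k\in\mathbb Z}h_k(x)=\int_0^x\ell(u)\,du<\infty$. Hence, with $c_{Ni}=N^{-1/2}$ for $i\le N$, (3.3) holds, and for $s,t<1$

$$\sigma(s,t)=(1-s)(1-t)H(s\wedge t),\qquad H(t)=\sum_{k\in\mathbb Z}\big(e^{h_k(-\log(1-t))}-1\big).$$

The function $H$ is continuous and nondecreasing, with $H(0)=0$. For $t\le\frac12$,

$$H(t)\ge\int_0^t\ell(u)\,du=\tfrac12v(2t)\ge\tfrac12v(t). \tag{4.5}$$

Thus on $[0,\frac12]$ the process $U_0$ is distributed as $(1-t)W(H(t))$, where $W$ is a Wiener process.

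Suppose that (4.1) holds. Then $W(H(t))/q(t)\to0$ almost surely as $t\downarrow0$. Since $H$ is continuous and $q$ is nondecreasing, (4.5) shows that $\sup_{w\le v(t)/2}|W(w)|=o(q(t))$ almost surely.

For large $j$ define $s_j$ by $v(s_j)=2^{-j}$. The independent increments $W(2^{-j-1})-W(2^{-j-2})$ are then almost surely $o(q(s_j))$. The Borel–Cantelli lemma and the bound $P[|W(1)|>z]\ge K^{-1}e^{-z^2}$ give

$$\sum_j\exp\big(-\varepsilon2^jq^2(s_j)\big)<\infty\qquad\text{for all }\varepsilon>0 .$$

The part of the integral in Condition I over $[s_j,s_{j-1}]$ is at most $\exp(-\varepsilon2^{j-1}q^2(s_j))\log2$. So Condition I holds.

*Necessity of Condition* II *in Theorem* 4.1. Suppose that II fails. Then $q(0)=0$. By (4.2) and the monotonicity of $r$, there is an $\varepsilon\in(0,1]$ for which

$$\sum_j|D_j|\,r_j\,y_j^{-2}=\infty,\qquad\text{where }r_j=r(\varepsilon y_j^2).$$

Put $\rho_j=\varepsilon y_j^2/(2r_j)$. By the definition of $r$, $2\rho_j\le\alpha(r_j-1)$.

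Fix a large $N$. Choose numbers $e_j$, $j\ge N$, only finitely many of them nonzero, with

$$0\le e_j\le|D_j|\,r_j\,y_j^{-2},\qquad\sum_je_j=\varepsilon/4 .$$

Let $\mu$ be the measure that spreads the mass $e_jy_j^2/r_j$ uniformly over $D_j$, for each $j$. It is dominated by Lebesgue measure and has total mass at most $\frac12$. Hence $R=(\mathrm{Leb}-\mu)/(1-\mu[0,1])$ is a probability measure on $[0,1]$.

The $N$th row consists of independent consecutive blocks. For each $j$ with $e_j>0$ there are $\nu_j=\lceil e_j/\rho_j\rceil$ blocks of type $j$. Such a block contains $r_j$ variables, each with the constant $y_j/r_j$. With probability $e_j/\nu_j\le\rho_j$ the block is *active*, and then all its variables equal one rv that is uniform on $D_j$. Otherwise they are independent with law $R$.

The squares of the constants used so far add up to

$$\sum_{j:\,e_j>0}\frac{\nu_jy_j^2}{r_j}\le\sum_{j\ge N}\Big(\frac{2e_j}\varepsilon+y_j^2\Big)<1 .$$

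Complete the row by $N$ further independent variables with law $R$, with equal positive constants chosen so that $\sum_ic_{Ni}^2=1$.

The mixture of the marginals with weights $c_{Ni}^2$ is $\mu+(1-\mu[0,1])R=\mathrm{Leb}$, so the array is balanced. Also $c_N^*\le N^{-1/2}$, so (3.2) holds. To check the rate, note that at most one block meets both $\{i\le a\}$ and $\{i\ge a+k\}$. If there is none, the two families are independent. If there is one and it has type $j$, then $r_j-1\ge k$, and Lemma 4.3 bounds the mixing coefficient by $2\rho_j\le\alpha(r_j-1)\le\alpha(k)$. Passing to a subsequence of rows, we obtain (3.3) as well.

With probability at least $1-e^{-\varepsilon/4}$ some block of the row is active. All constants are positive, so an active block of type $j$ makes $U_N$ jump by at least $y_j$ at a point of $D_j$. By (4.2), $U_N/q$ then has a jump of size at least $1$. But (4.1) would force the largest jump of $U_N/q$ to tend to zero in probability. So (4.1) fails for this array. □

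**REMARK 4.2.** The standing hypotheses cannot be relaxed, even for $q\equiv1$. For independent uniform rv's the largest jump of $U_N$ is $c_N^*$, so (3.2) is needed for a continuous limit.

Suppose next that $\sum\alpha(k)=\infty$, and apply the Poisson construction to the rate $\alpha(k)I_{[k\le L]}$. This gives a stationary uniform sequence of rate $\alpha$. By Theorem 3.1 and (4.5), $U_N(\frac12)$ is asymptotically normal with variance at least $\frac18\sum_{k\le L}\alpha(k)$. Taking one sufficiently long row for each $L$, we obtain an array of rate $\alpha$, with equal constants, for which $U_N(\frac12)$ is not tight.

We end by writing out the tests for the usual rates. Call $q\in[Q]$ *admissible for uniform marginals*, or *admissible for arbitrary marginals*, if (4.1) holds for all the arrays in the first assertion of Theorem 4.2, or in Theorem 4.1, respectively.

**COROLLARY 4.1.** *Let $q\in[Q]$.*

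(i) *Let $\alpha(k)\asymp k^{-a}$ with $a>1$. Then $q$ is admissible for uniform marginals if and only if*
$$\int_0^{1/2}\exp\big(-\varepsilon q^2(t)/t^{1-1/a}\big)\,\frac{dt}t<\infty\quad\text{for all }\varepsilon>0,$$
*and for arbitrary marginals if and only if $\int_0^{1/2}q^{-2a/(a-1)}dt<\infty$. If $q(t)=t^{(a-1)/(2a)}\log^b(1/t)$ near $0$, these conditions are $b>0$ and $b>(a-1)/(2a)$, respectively.*

(ii) *Let $\alpha(k)=\rho^k$ with $0<\rho<1$, and let $q(t)=t^{1/2}\log^b(1/t)$ near $0$. Then $q$ is admissible for uniform marginals if and only if $b>\frac12$, and for arbitrary marginals if and only if $b>1$.*

(iii) *Let $\alpha(k)=0$ for large $k$. Then $q$ is admissible for uniform marginals if and only if $\int_0^{1/2}t^{-1}e^{-\varepsilon q^2(t)/t}dt<\infty$ for all $\varepsilon>0$, and for arbitrary marginals if and only if $\int_0^{1/2}q^{-2}dt<\infty$.*

For comparison, in case (i) the quantile condition of Remark 4.1(i) requires $b>\frac12$. The theorem of [19] requires $a>1+\sqrt2$ and a power of $t$ strictly smaller than $(a-1)/(2a)$.

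**PROOF.** As $t,y\downarrow0$, the orders of magnitude are as follows.

- In case (i), $m(t)\asymp t^{-1/a}$, $v(t)\asymp t^{1-1/a}$ and $r(y)\asymp y^{-1/(a-1)}$.
- In case (ii), $m(t)\asymp\log(1/t)$, $v(t)\asymp t\log(1/t)$ and $r(y)\asymp\log(1/y)$.
- In case (iii), $m$ and $r$ are bounded and $v(t)\asymp t$.

In each case $dv/v\asymp dt/t$, and substitution in Conditions I and II gives the stated forms. In cases (i) and (iii), II implies I, because $z^pe^{-\varepsilon z}$ is bounded for $p=a/(a-1)$ and for $p=1$, respectively. □
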